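# Estimating the untreated total of high valued observations: when is a control group needed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_i\sim N(\mu_i,1)$, $i=1,\dots,n$, where the $\mu_i$ are i.i.d. from an unknown $G$. All units with $Y_i>C$ are treated, and no others. We estimate the total outcome these units would have had without treatment. The untreated outcome is independent of the screening noise and has bounded second moment given $\mu_i$. Its dependence on $\mu_i$ is otherwise arbitrary. We assume that the density of $Y_i$ is at most a constant multiple of a given normal mixture density $f_0$. When the mixing distribution of $f_0$ is nondegenerate and has, for example, exponential tails, we show that an obstacle problem in the complex plane determines the minimax risk up to logarithmic factors. For normal $f_0$ we solve this problem explicitly, obtaining the exact minimax exponent and a phase transition. Suppose that, under $f_0$, the screening test has reliability $r\in(0,1)$ and $k\approx n^{1-\alpha}$ units are treated, $0\le\alpha<1$. The error $\sqrt k$ of a randomized trial is attainable with no controls above $C$ if $\alpha>\alpha^*$. It is missed by a power of $n$ if $\alpha<\alpha^*$. Here $\alpha^*=s/\operatorname{artanh}s$ and $s=\sqrt{(1-r)/(1+r)}$.

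**Keywords:** Regression to the mean; Regression discontinuity; Empirical Bayes; Minimax rate; Obstacle problem.

## 1 Introduction

Some statistical targets belong to the particular units that a sample singles out, and so depend on the data as well as on their distribution. Cf. Zhang (2005). Usually each selected unit still supplies a noisy measurement of the quantity of interest. In this paper we consider a situation in which selecting a unit prevents that measurement.

Let $(\mu_i,W_i)$, $i=1,\dots,n$, be i.i.d. with $\mu_i\sim G$. Let $Y_i=\mu_i+\varepsilon_i$, where the $\varepsilon_i$ are independent $N(0,1)$ variables, independent of these pairs. Here $Y_i$ is a screening score and $W_i$ is the outcome of unit $i$ if it is left untreated. The units with $Y_i>C$ are treated. Thus we see every $Y_i$, but we see $W_i$ only if $Y_i\le C$. We study the estimation of

$$S_C=\sum_{i=1}^n W_i\,I(Y_i>C)\qquad\text{and}\qquad \eta=ES_C. \tag{1.1}$$

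The total effect of the treatment is the observed total of the treated outcomes minus $S_C$. Our estimator does not use the treated outcomes, and in our lower bounds they may be set to zero. We therefore leave them out of the notation.

This design was studied from an empirical Bayes point of view by Robbins and Zhang (1988, 1989). Its attraction is that no one at high risk is denied treatment; see Finkelstein, Levin and Robbins (1996). Greenshtein, Park and Ritov (2008) consider a normal score and an outcome that repeats the screening test, so that $E(W\mid\mu)=\mu$. Under sparsity conditions they estimate $\sum\mu_iI(Y_i>C)$ with error $O_p(C[n\varphi(C)]^{3/5})$, where $\varphi$ is the standard normal density. Chen et al. (2025) estimate the expectation of that sum at a nearly parametric minimax rate. Goldberger (1972) showed that, in a linear normal model, selecting on the score instead of randomizing costs a constant factor in variance.

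Often the outcome is not a repetition of the test. We screen on blood pressure and count strokes. The function $E(W\mid\mu)$ is then unknown, and it must be learned from units that all scored below every treated unit. This is the model of Eckles, Ignatiadis, Wager and Wu (2020), who construct balancing weights and confidence intervals for weighted treatment effects. Rokkanen (2015) and Morell et al. (2026) use latent factor models to extrapolate away from a cutoff. Minimax rates when treatment is absent or rare on part of a covariate space are studied in arXiv:2612.45279. We know of no published determination of the minimax rate for (1.1).

Let $k$ be the expected number of treated units. Withholding treatment from a random half of them would estimate $S_C$ with error of order $\sqrt k$. We ask how much is lost by not doing so.

Throughout, $E(W^2\mid\mu)\le1$, and the density of $Y$ is at most a constant multiple of a given mixture density $f_0$. Under tail and nondegeneracy conditions, Theorem 1 expresses the minimax risk through an extremal problem that involves only $f_0$, $C$ and $n$. Theorem 2 solves this problem when $f_0$ arises from $\mu\sim N(0,\tau^2)$. Let $r=\tau^2/(1+\tau^2)$, and let $k\approx n^{1-\alpha}$ under $f_0$. The answer changes at

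$$\alpha^*=\frac{s}{\operatorname{artanh}s},\qquad s=\sqrt{\frac{1-r}{1+r}}. \tag{1.2}$$

For $\alpha<\alpha^*$ the lack of controls costs a power of $n$, which we compute. For example, with $r=1/2$ and a fixed cutoff, the best error per treated unit is about $n^{-0.11}$, even when $G$ is known. For $\alpha^*<\alpha<1$ the untreated units determine $\eta$ with error $o(\sqrt k)$. Thus controls become unnecessary when the treated group is sufficiently extreme.

Several of our tools are borrowed. The passage from a modulus of continuity to a linear estimator follows Donoho (1994), and Polyanskiy and Wu (2019) bound such moduli by complex analysis. Potential theory is a classical tool for analytic extrapolation; see Batenkov, Demanet and Mhaskar (2019) and Trefethen (2020). As in Demailly (1992), we turn a subharmonic function into a holomorphic one by the Ohsawa–Takegoshi theorem. Our explicit solution uses the Schwarz function of the free boundary (Davis, 1974). Standard facts about subharmonic functions can be found in Ransford (1995).

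Section 2 gives the estimator and the general theorem. Section 3 treats the normal case. Section 4 applies the result to a sparse vector of means.

## 2 Estimation

Let $f=G*\varphi$ be the density of $Y$, and let $a(\mu)=E(W\mid\mu)$. Then

$$\eta=n\int_C^\infty h(x)\,dx,\qquad h(x)=\int a(\mu)\varphi(x-\mu)\,dG(\mu). \tag{2.3}$$

Fix $\kappa>1$ and a reference distribution $G_0$. Put $f_0=G_0*\varphi$ and $k=n\int_C^\infty f_0$. Let $\mathcal P$ be the set of laws of $(\mu,W)$ such that

$$E(W^2\mid\mu)\le1,\qquad f\le\kappa f_0 . \tag{2.4}$$

The second condition concerns only the observed scores. It is a global analogue of the condition $f(C)<\kappa\varphi(C)$ of Greenshtein, Park and Ritov.

Under (2.4), $h$ belongs to the convex symmetric set $\mathcal H$ of functions $\nu*\varphi$, where $\nu$ is a signed measure with $|\nu|*\varphi\le\kappa f_0$. Every $h\in\mathcal H$ is entire. Since $|\varphi(x+iy)|=\varphi(x)e^{y^2/2}$,

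$$|h(z)|\le\kappa e^{Q(z)},\qquad Q(z)=\log f_0(x)+y^2/2. \tag{2.5}$$

Here and below $z=x+iy$.

Consider an estimator of the form

$$\hat S_C=\sum_{i=1}^nK(Y_i)\,W_i\,I(Y_i\le C). \tag{2.6}$$

Adding squared bias and variance, we have on $\mathcal P$

$$E(\hat S_C-\eta)^2\le n^2\sup_{h\in\mathcal H}\Big(\int_{-\infty}^CKh-\int_C^\infty h\Big)^2+\kappa n\int_{-\infty}^CK^2f_0 . \tag{2.7}$$

The right side is continuous, strictly convex and coercive in $K\in L^2((-\infty,C],f_0)$. We take $K$ to be its minimizer. This is a balancing estimator of the type used by Eckles et al. (2020).

Let $\mathcal R(\eta)$ and $\mathcal R(S_C)$ be the minimax root mean squared errors over $\mathcal P$, with all estimators allowed. Then

$$\mathcal R(S_C)\ge\sqrt k,\qquad |\mathcal R(S_C)-\mathcal R(\eta)|\le\sqrt{\kappa k}. \tag{2.8}$$

For the first inequality take $G=G_0$ and let the $W_i$ be fair signs independent of everything else. The second holds because $\operatorname{var}(S_C)\le\kappa k$.

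### 2.1 Asymptotics for general $G_0$ and $C$

Both $G_0$ and $C$ may depend on $n\ge100$. Assume that for some $M\ge\sqrt{\log n}$ and some $m_0$,

$$G_0(|\mu|>M)\le n^{-2},\qquad |C|\le M,\qquad k\ge1, \tag{2.9}$$

$$G_0([-M,\,m_0-1/M])\ge e^{-M^2},\qquad G_0([m_0+1/M,\,M])\ge e^{-M^2}. \tag{2.10}$$

**Remark 1.** Suppose $C\ge0$, $k\ge1$ and $n$ is large.

(i) Let $G_0$ be fixed and not a point mass, with $G_0(|\mu|>t)\le\exp(-t^p)$ for some $p>0$ and all large $t$. Then $M$ may be taken to be a power of $\log n$.

(ii) The same is true for $G_0=(1-n^{-\beta})\delta_0+n^{-\beta}\delta_{m}$, where $0<\beta\le1$ and $1\le m=O(\sqrt{\log n})$.

Let $\mathcal U$ be the set of subharmonic functions $u$ on $\mathbb C$ such that

$$u\le Q\ \text{ on }\mathbb C,\qquad u(x)\le\tfrac12\log\{f_0(x)/n\}\ \text{ for real }x\le C. \tag{2.11}$$

The first constraint comes from the normal noise, and the second is the sampling error among the untreated. Define

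$$\Psi=\sup\{e^{u(x)}:\ u\in\mathcal U,\ x\ge C\}. \tag{2.12}$$

**Theorem 1:** *Under (2.9) and (2.10) there is a constant $A$, depending only on $\kappa$, such that*

$$M^{-A}\le\frac{\mathcal R(\eta)}{n\Psi}\le M^A,\qquad M^{-A}\le\frac{\mathcal R(S_C)}{n\Psi+\sqrt k}\le M^A. \tag{2.13}$$

*The estimator $\hat S_C$ attains both upper bounds.*

**Proof:** By (2.8) it is enough to treat $\eta$. Note that $M\ge2$. We write $c$ for positive constants, and $X\lesssim X'$ if $X\le M^AX'$. Both $c$ and $A$ depend only on $\kappa$ and may change from line to line.

*Step 1: three preliminary bounds.* Jensen's inequality for the posterior under $G_0$ gives, as in Jiang and Zhang (2009),

$$(f_0'/f_0)^2(x)\le2\log E\big(e^{(\mu-x)^2/2}\mid Y=x\big)=-2\log\{\sqrt{2\pi}f_0(x)\}.$$

Since $f_0(x)\ge\varphi(M+|x|)/2$, we get $|f_0'/f_0|\le2(M+|x|)$. Hence

$$|Q(z')-Q(z)|\le4\quad\text{if}\quad|z'-z|\le\rho(z):=1/(M+|z|). \tag{2.14}$$

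Next, (2.9) gives $f_0(x)\le n^{-2}$ for $|x|\ge3M$, and $\int_{3M}^\infty f_0\le2n^{-2}$. As $k\ge1$, it follows that $\max_{[C,3M]}f_0\ge1/(8Mn)$. Also $(\log f_0)''\ge-1$ and $f_0\le1$, so $Q-\frac12\log n\in\mathcal U$. Let $\Psi'$ be the supremum (2.12) restricted to $x\le3M$. We conclude that

$$\Psi'\ge n^{-3/2}/(8M),\qquad \Psi'\le\Psi\le8M\Psi'. \tag{2.15}$$

Finally, let $g$ be analytic with $|g|\le B$ on the disc of radius $\rho$ about a real point $x$. Let $I$ be $[x-\rho/2,x]$ or $[x,x+\rho/2]$. For every integer $d\ge0$,

$$|g(x)|\le(d+1)^2\Big(\frac1{|I|}\int_I|g|+2^{-d}B\Big). \tag{2.16}$$

Indeed, the Taylor polynomial $P$ of degree $d$ at $x$ is within $2^{-d}B$ of $g$ on $I$. Expansion in Legendre polynomials gives $\max_I|P|^2\le(d+1)^2|I|^{-1}\int_I|P|^2$. Hence $\max_I|P|\le(d+1)^2|I|^{-1}\int_I|P|$, which proves (2.16).

*Step 2: the upper bound.* Put $\|h\|^2=\int_{-\infty}^Ch^2/f_0$ and

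$$\omega=\sup\Big\{\int_C^\infty h:\ h\in\mathcal H,\ \|h\|\le n^{-1/2}\Big\}.$$

For any $h$ in this supremum we claim that $|h(x)|\lesssim\sqrt{f_0(x)/n}$ when $x\le C$. If $f_0(x)\le1/n$, this follows from $|h|\le\kappa f_0$. Otherwise $|x|\le3M$. Apply (2.16) to the left of $x$, with $\rho=\rho(x)$, $B=cf_0(x)$ and $d=\lceil\log_2n\rceil$. The claim follows from (2.14) and the Cauchy–Schwarz inequality.

Together with (2.5), the claim shows that $\log|h|-A\log M\in\mathcal U$, unless $h=0$. So $|h|\lesssim\Psi$ on $[C,\infty)$. The integral of $|h|$ beyond $3M$ is at most $2\kappa n^{-2}\lesssim\Psi$. Therefore $\omega\lesssim\Psi$.

By scaling, $\int_C^\infty h\le\omega(1+\sqrt n\|h\|)$ for every $h\in\mathcal H$. Thus, in $L^2((-\infty,C],1/f_0)\times\mathbb R$, the convex set $\{(h,\int_C^\infty h-\omega):h\in\mathcal H\}$ misses the open cone $\{(g,t):t>\omega\sqrt n\|g\|\}$. Separating them, and using the symmetry of $\mathcal H$, gives a function $K$ with

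$$\int_{-\infty}^CK^2f_0\le n\omega^2,\qquad\Big|\int_{-\infty}^CKh-\int_C^\infty h\Big|\le\omega\quad(h\in\mathcal H).$$

The minimum of the right side of (2.7) is therefore at most $(1+\kappa)n^2\omega^2\lesssim(n\Psi)^2$.

*Step 3: from a subharmonic function to an entire one.* Choose $u\in\mathcal U$ and $x_0\in[C,3M]$ with $e^{u(x_0)}\ge\Psi'/2$. We first modify $u$ to gain some decay. Let

$$q(z)=\operatorname{Re}(m_0z-z^2/2),\qquad\tilde u=(1-M^{-2})u+M^{-2}q .$$

The function $\tilde u$ is subharmonic. Since $u(x_0)\le0$ and $|m_0|\le M$, we have $\tilde u(x_0)\ge u(x_0)-8$. By (2.10),

$$Q(z)-q(z)=\log\int\varphi(\mu)e^{(\mu-m_0)x}dG_0(\mu)\ge|x|/M-2M^2 .$$

Consequently

$$\tilde u(z)\le Q(z)-|x|/M^3+2. \tag{2.17}$$

We also need the second constraint in (2.11) slightly off the real line. Fix $x\le C$ and put $\beta=\frac12\log\{f_0(x)/n\}$. By (2.14), $u\le\beta+c$ on $[x-\rho(x),x]$, and $u\le\beta+\frac12\log n+c$ on the disc of radius $\rho(x)$ about $x$. In the unit disc slit along $[-1,0]$, the harmonic measure of the circle at $\zeta$ is $\frac4\pi\operatorname{Re}\arctan\sqrt\zeta\le c|\zeta|^{1/2}$. The maximum principle and $\log n\le M^2$ now give $u(z')\le\beta+c$ for $|z'-x|\le\rho(x)/M^4$. Combining this with the bound on $Q-q$,

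$$\tilde u(z')\le\tfrac12\log\{f_0(x)/n\}-|x|/M^3+c,\qquad x\le C,\ \ |z'-x|\le\rho(x)/M^4. \tag{2.18}$$

We use the following case of the extension theorem of Ohsawa and Takegoshi (1987). If $\tilde u$ is subharmonic on $\mathbb C$ and finite at $x_0$, there is an entire function $g$ with

$$g(x_0)=e^{\tilde u(x_0)/2},\qquad\int_{\mathbb C}\frac{|g|^2e^{-\tilde u}}{(1+|z-x_0|^2)^2}\,dx\,dy\le c,$$

where $c$ is absolute. Let $\Delta_z$ be the disc of radius $\rho(z)/M^4$ about $z$. The mean value inequality on $\Delta_z$ gives

$$|g(z)|^2\lesssim(1+|z|)^6\sup_{\Delta_z}e^{\tilde u}.$$

With $\delta=1/(10M^3)$, define

$$H(z)=g(z)\,\overline{g(\bar z)}\,\Big(\frac{\sinh\delta(z-x_0)}{\delta(z-x_0)}\Big)^{10}.$$

The last factor has modulus $\lesssim e^{|x|/M^3}(1+|z|)^{-10}$. So (2.14), (2.17) and (2.18) give

$$|H(z)|\lesssim(1+|z|)^{-4}f_0(x)e^{y^2/2}\qquad(z\in\mathbb C), \tag{2.19}$$

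$$|H(x)|\lesssim(1+|x|)^{-4}\sqrt{f_0(x)/n}\qquad(x\le C). \tag{2.20}$$

Moreover $H\ge0$ on $\mathbb R$ and $H(x_0)\ge e^{-8}\Psi'/2$. By (2.15), $H(x_0)\ge e^{-cM^2}$. Apply (2.16) to $H$ to the right of $x_0$, with $\rho=\rho(x_0)$ and $B=M^A$. For a suitable $d\le cM^2$, the term involving $B$ is at most $H(x_0)/2$. Hence $\Psi\lesssim\int_C^\infty H$.

*Step 4: $H$ is a signed normal mixture.* For real $\mu$ put

$$\nu(\mu)=\frac1{\sqrt{2\pi}}\int H(x+iy)\,e^{(x+iy-\mu)^2/2}\,dy .$$

By (2.19) and Cauchy's theorem this does not depend on $x$, and

$$|\nu(\mu)|\lesssim(1+|x|)^{-3}f_0(x)e^{(x-\mu)^2/2}\qquad\text{for every real }x. \tag{2.21}$$

Let $N,N'$ be independent standard normal variables. Taking $x=\mu$ shows that $\nu(\mu)=EH(\mu+iN')$, which is real. By the mean value property, $(\nu*\varphi)(x)=EH(x+N+iN')=H(x)$. This expectation converges absolutely by (2.19).

Now use (2.21) at the point $x+\rho(x)\operatorname{sign}(\mu-x)$. It gives

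$$|\nu(\mu)|\varphi(x-\mu)\lesssim(1+|x|)^{-3}f_0(x)e^{-\rho(x)|\mu-x|}.$$

Integrating over $\mu$, we obtain $|\nu|*\varphi\lesssim f_0$.

*Step 5: the lower bound.* By Step 4 and (2.20), we may choose $\lambda=M^{-A}$ such that

$$\lambda\,|\nu|*\varphi\le\min(\kappa-1,\tfrac12)f_0,\qquad\lambda^2\|H\|^2\le1/(2n).$$

Let $dG=(1-\lambda\int|\nu|)\,dG_0+\lambda|\nu|\,d\mu$. This is a probability distribution, and $f_0/2\le f\le\kappa f_0$. The density $a_1$ of $\lambda\nu\,d\mu$ with respect to $G$ satisfies $|a_1|\le1$.

For $j=0,1$, let $P_j\in\mathcal P$ have $\mu\sim G$, $W\in\{-1,1\}$ and $E(W\mid\mu)=ja_1(\mu)$. The corresponding values of $\eta$ are $0$ and $\eta_1=n\lambda\int_C^\infty H$, and $n\Psi\lesssim\eta_1$. For one observation, the $\chi^2$ divergence of $P_1$ from $P_0$ is $\lambda^2\int_{-\infty}^CH^2/f\le1/n$. The likelihood ratio of the sample therefore has second moment at most $e$ under $P_0$. For any estimator $T$,

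$$\eta_1\le|E_1T|+E_1|T-\eta_1|\le(e\,E_0T^2)^{1/2}+\{E_1(T-\eta_1)^2\}^{1/2}.$$

Thus $\mathcal R(\eta)\ge\eta_1/(1+\sqrt e)$. □

**Remark 2.** If $G_0=N(0,\tau^2)$, the lower bounds hold even when $G=G_0$ is known. Indeed, (2.21) at $x=\mu(1+\tau^2)/\tau^2$ shows that $|\nu|\lesssim dG_0/d\mu$. We may then take $G=G_0$ in Step 5.

## 3 The risk for a normal population

Let $G_0=N(0,\tau^2)$, with $\tau>0$ fixed, and put

$$v=1+\tau^2,\qquad r=\tau^2/v,\qquad b=\tau^2/2,\qquad\theta=\operatorname{arcosh}(1/r).$$

Then (1.2) reads $\alpha^*=(2/\theta)\tanh(\theta/2)$. We take $C=(2\alpha v\log n)^{1/2}$ with $0\le\alpha<1$. Up to a logarithmic factor, $k=n^{1-\alpha}$.

For $\Lambda>\theta/2$ define

$$F(\zeta)=\sum_{j=-\infty}^\infty\frac{e^{j\zeta}}{\cosh2j\Lambda-1/r},\qquad|\operatorname{Re}\zeta|<2\Lambda . \tag{3.22}$$

For $\Lambda=\theta/2$ define $F(\zeta)=\cosh\zeta$. In both cases let

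$$w(\zeta)=b\{F(2\Lambda-\zeta)-F(\zeta)\},\qquad J(\xi)=\int_\xi^\Lambda wF',\qquad\ell=J(0)+\tfrac14F(0)^2 .$$

If $\alpha\ge\alpha^*$, take $\Lambda=\theta/2$. If $\alpha<\alpha^*$, take any $\Lambda>\theta/2$ with $F(0)=2\sqrt{\alpha\ell}$. We show below that one exists. Finally, put

$$\gamma=\gamma(r,\alpha)=\frac1{4\ell}\min\big\{2J(\xi)+F(\xi)^2:\ 0\le\xi\le\Lambda,\ F(\xi)\ge2\sqrt{\alpha\ell}\big\}. \tag{3.23}$$

**Theorem 2:** *Fix $\tau>0$, $\kappa>1$ and $0\le\alpha<1$, and let $G_0$ and $C$ be as above. As $n\to\infty$,*

$$\mathcal R(\eta)=n^{1-\gamma}(\log n)^{O(1)}.$$

*(i) If $\alpha<\alpha^*$, then $\alpha<\gamma<(1+\alpha)/2$ and $\mathcal R(S_C)=n^{1-\gamma}(\log n)^{O(1)}$. This exceeds $\sqrt k$ by a power of $n$.*

*(ii) If $\alpha=\alpha^*$, then $\gamma=(1+\alpha)/2$ and $\mathcal R(S_C)=\sqrt k\,(\log n)^{O(1)}$.*

*(iii) If $\alpha>\alpha^*$, then $\gamma>(1+\alpha)/2$. Hence $\mathcal R(\eta)=o(\sqrt k)$ and $\sqrt k\le\mathcal R(S_C)\le(\sqrt\kappa+o(1))\sqrt k$.*

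*(iv) If $\alpha=0$, then $\Lambda$ is the unique root of $F(0)=0$ and $\gamma=\frac12(1-\xi_0/\Lambda)$. Here $\xi_0$ is the unique root in $(0,\Lambda)$ of $F(2\Lambda-\xi)=(2/r-1)F(\xi)$.*

*The same statements hold when $G=G_0$ is known.*

**Proof:** Theorem 1 applies with $M=O(\sqrt{\log n})$. In view of (2.8) and Remark 2, we must show that $\log\Psi=-\gamma\log n+O(1)$ and verify the properties of $\gamma$.

*Step 1: existence of $\Lambda$.* Since $F$ increases on $(0,2\Lambda)$, we have $w>0$ on $(0,\Lambda)$ and $\ell>0$. For $\Lambda=\theta/2$, direct integration gives $\ell=(\theta/8)\coth(\theta/2)$. In that case $F(0)/\sqrt\ell=2\sqrt{\alpha^*}$.

Let $F_1$ be the sum of the terms of (3.22) with $|j|\ne1$. For $0<\xi\le\Lambda$, uniformly for bounded $\Lambda\ge\theta/2$,

$$F_1(\xi)=O(1),\qquad F_1'(\xi)=O(\xi),\qquad F_1(2\Lambda-\xi)=O(1/\xi).$$

The other two terms form a multiple of $\cosh\zeta$ whose coefficient tends to $+\infty$ as $\Lambda\downarrow\theta/2$. The ratio $F(0)/\sqrt\ell$ is unchanged when $F$ is multiplied by a positive constant. By dominated convergence it is therefore continuous on $[\theta/2,\infty)$.

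On $(\theta/2,\infty)$, $F(0)$ decreases strictly from $+\infty$ to $1/(1-1/r)<0$. So it has a unique zero, and $F(0)/\sqrt\ell$ takes every value in $[0,2\sqrt{\alpha^*})$.

*Step 2: rescaling.* Let $L=(\log n)/(2\ell)$, and write

$$u(\sqrt{vL}\,z)=L\{V(z)-\operatorname{Re}z^2/2\}.$$

Apart from bounded additive constants in $u$, the constraints (2.11) become

$$V\le by^2\ \text{ on }\mathbb C,\qquad V(x)\le x^2/4-\ell\ \text{ for }x\le2\sqrt{\alpha\ell}. \tag{3.24}$$

We shall construct the largest subharmonic function $U$ satisfying (3.24). It then follows that

$$\log\Psi=L\sup_{x\ge2\sqrt{\alpha\ell}}\{U(x)-x^2/2\}+O(1). \tag{3.25}$$

*Step 3: $F$ is a conformal map.* Suppose $\Lambda>\theta/2$. For $j\neq 0$,

$$\frac1{\cosh2j\Lambda-\cosh\theta}=\frac2{\sinh\theta}\sum_{l\ge1}\sinh(l\theta)\,e^{-2|j|l\Lambda}.$$

Summing over $j$ gives $F(\zeta)=\tilde F(\cosh\zeta)$, where, with $p_l=\cosh2l\Lambda$,

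$$\tilde F(p)=\frac1{1-\cosh\theta}+\sum_{l\ge1}\frac{2\sinh l\theta}{\sinh\theta}\Big(\frac{\sinh2l\Lambda}{p_l-p}-1\Big).$$

This continues $F$ meromorphically to $\mathbb C$. For some $c_l>0$,

$$\frac{\tilde F(p)-\tilde F(p')}{p-p'}=\sum_{l\ge1}\frac{c_l}{(p_l-p)(p_l-p')}.$$

Thus $\tilde F$ increases on $(-\infty,p_1)$, and $\operatorname{Im}\tilde F(p)$ has the sign of $\operatorname{Im}p$. Also $\tilde F$ is injective on $\operatorname{Re}p<p_1$. Indeed, for $p,p'$ in this half plane, the arguments of the terms all lie in a single one of the intervals $[0,\pi)$, $(-\pi,0]$, $(-\pi/2,\pi/2)$. So the sum is not zero. When $\Lambda=\theta/2$, these three properties are trivial, with $\tilde F(p)=p$.

Write $\zeta=\xi+it$, with $t$ taken modulo $2\pi$. The function $\cosh$ maps the cylinder $0<\xi<\Lambda$ conformally onto the inside of an ellipse with $[-1,1]$ removed. The closed ellipse lies in $\operatorname{Re}p<p_1$. So $F$ maps the cylinder conformally onto $D\setminus I$. Here $D$ is a bounded domain with analytic boundary, symmetric about the real axis, and

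$$I=[F(i\pi),F(0)],\qquad D\cap\mathbb R=(x_-,x_+),\qquad x_-=F(\Lambda+i\pi),\quad x_+=F(\Lambda).$$

The upper half of $D$ corresponds to $0<t<\pi$.

*Step 4: the function $U$.* We claim that, with $F(\zeta)=x+iy$,

$$w=-2iby\ \text{ on }\xi=\Lambda,\qquad\operatorname{Re}w=x/2\ \text{ on }\xi=0,\ t\ne0 . \tag{3.26}$$

The first identity holds because $2\Lambda-\zeta=\bar\zeta$ on $\xi=\Lambda$. Since $b(1/r-1)=1/2$, the second says that $\operatorname{Re}F(2\Lambda-it)=F(it)/r$. This is immediate for $F=\cosh$. Otherwise, let $d_j$ be the coefficients in (3.22). For $0<s\le\Lambda$,

$$\operatorname{Re}F(2\Lambda-s-it)=\sum_j\{d_j\cosh j(2\Lambda-s)-e^{-|j|s}\}e^{ijt}+\sum_je^{-|j|s}e^{ijt}.$$

As $s\downarrow0$ the second sum, a Poisson kernel, tends to zero. The coefficients of the first sum are uniformly $O(e^{-2|j|\Lambda})$ and tend to $d_j/r$. This proves (3.26).

On the closed cylinder, the only possible singularity of $w$ is a simple pole at $0$. As $F'(0)=0$, the product $wF'$ is analytic there. Define

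$$U(F(\zeta))=\operatorname{Re}\int_\Lambda^\zeta wF'\ \text{ on }\bar D,\qquad U=by^2\ \text{ outside }\bar D .$$

Then $U_x-iU_y=w$ in $D\setminus I$. By (3.26), $dU=2by\,dy$ along $\partial D$. So $U$ is single valued, and it agrees with $by^2$ on $\partial D$ in both value and gradient. Along either side of $I$ we have $dU=x\,dx/2$. Since $U(F(0))=-J(0)$, it follows that $U=x^2/4-\ell$ on $I$.

Thus $U$ is continuous on $\mathbb C$, even in $y$, and harmonic in $D\setminus I$. It satisfies (3.24) with equality on $I$ and outside $D$. By the maximum principle, every subharmonic $V$ satisfying (3.24) has $V\le U$.

*Step 5: $U$ is subharmonic and satisfies (3.24).* By Step 3, $\operatorname{Im}F(2\Lambda-\zeta)<0$ for $0\le\xi\le\Lambda$ and $0<t<\pi$. Hence $U_y=-\operatorname{Im}w>0$ on the upper side of $I$. Also $U$ is $C^1$ across $\partial D$. So its distributional Laplacian is nonnegative away from the endpoints of $I$. These two points are removable because $U$ is continuous. Thus $U$ is subharmonic.

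In the upper half of $D$,

$$\partial_y(by^2-U)=b\operatorname{Im}\{F(\zeta)+F(2\Lambda-\zeta)\}.$$

The right side is harmonic and bounded above on the rectangle $0<\xi<\Lambda$, $0<t<\pi$. Except at the corner $0$, it is nonpositive on the side $\xi=0$ and zero on the other three sides. So it is nonpositive throughout. Since $by^2-U$ vanishes on $\partial D$, we get $U\le by^2$.

On $\zeta=\xi+i\pi$, the value $x=F(\zeta)$ decreases strictly with $\xi$, while $F(2\Lambda-\zeta)$ increases. So $w-x/2$ increases strictly from its value $0$ at $\xi=0$. Therefore $U(x)-x^2/4$ is strictly increasing on $[x_-,F(i\pi)]$. At $x_-$ we have $w=0$ and $U=0$, which give $x_-<0$ and $x_-^2/4>\ell$. We conclude that

$$U(x)<x^2/4-\ell\qquad\text{for all }x<F(i\pi). \tag{3.27}$$

This proves (3.24) when $\alpha<\alpha^*$, since then $I$ ends at $2\sqrt{\alpha\ell}$.

When $\alpha\ge\alpha^*$, the shift $\zeta\mapsto\zeta+i\pi$ changes the signs of $F$ and $w$, so $U(-z)=U(z)$. Then (3.27) also holds for $x>F(0)=2\sqrt{\alpha^*\ell}$, and (3.24) follows again. In this case $x_+=-x_->2\sqrt\ell$, so the set in (3.23) is not empty.

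*Step 6: the exponent.* We have $U(F(\xi))=-J(\xi)$ for $0\le\xi\le\Lambda$, and $U(x)=0$ for $x\ge x_+$. So the supremum in (3.25) is attained and equals $-2\ell\gamma$. Hence $\log\Psi=-\gamma\log n+O(1)$.

Suppose $\alpha<\alpha^*$. At $x=F(0)$, the function $U(x)-x^2/2$ equals $-\ell(1+\alpha)$. It increases immediately to the right of this point, because $w(\xi)\to+\infty$ as $\xi\downarrow0$. So $\gamma<(1+\alpha)/2$. Also $2J(\xi)+F(\xi)^2>F(0)^2$ on $[0,\Lambda]$, so $\gamma>\alpha$. This proves (i).

Suppose $\alpha\ge\alpha^*$. Then $U(x)-x^2/2\le-\ell-x^2/4$ on $\mathbb R$, with equality exactly on $I$. This gives (ii) and (iii).

Finally let $\alpha=0$, so that $F(0)=0$. The function $2U(F)-\operatorname{Re}(Fw)$ is harmonic on the cylinder and continuous on its closure. By (3.26) it equals $-2\ell$ on $\xi=0$ and $0$ on $\xi=\Lambda$. So it equals $-2\ell(1-\xi/\Lambda)$. On $(0,\Lambda]$, the function $w-F$ decreases strictly from $+\infty$ to a negative value. Its zero is $\xi_0$, and $x=F(\xi_0)$ maximizes $U(x)-x^2/2$. At that point $2U-x^2=-2\ell(1-\xi_0/\Lambda)$, which is (iv). □

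The following values are rounded evaluations of (1.2) and of part (iv).

| Reliability $r$ | 0.10 | 0.25 | 0.50 | 0.80 |
|---|---|---|---|---|
| Critical value $\alpha^*$ | 0.60 | 0.75 | 0.88 | 0.96 |
| Exponent $\gamma(r,0)$ | 0.24 | 0.18 | 0.11 | 0.04 |

**Remark 3.** Rescale (3.24) so that $\ell=1$. If $V$ satisfies it on a half line ending at $x_1$, then $V(z+\Delta)-|\Delta|$ satisfies it on the half line ending at $x_1-\Delta$. This is because $\min(0,x^2/4-1)$ is 1-Lipschitz. So the value of the rescaled problem is continuous in the endpoint. It follows that $\mathcal R(\eta)=n^{1-\gamma+o(1)}$ whenever $C/(2v\log n)^{1/2}\to\sqrt\alpha$. In particular, $\gamma(r,0)$ is the exponent for every fixed cutoff.

**Remark 4.** The interval $I$ consists of the rescaled scores at which the sampling error is a binding constraint. For $\alpha<\alpha^*$ it reaches the cutoff, and for $\alpha>\alpha^*$ it stops short of it. In the second case $U$ obeys the constraint on the whole real line, and so (2.20) holds on the whole line. The lower bound for $\eta$ then remains valid even if all the $W_i$ are observed.

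**Remark 5.** We have not determined the powers of $\log n$. The estimator uses $f_0$ and $\kappa$, and we make no claim about adaptation to them.

## 4 The untreated total for a sparse vector of means

We return to the regime of Greenshtein, Park and Ritov, in which $C=(2\alpha\log n)^{1/2}$ and $G$ changes with $n$. Assume that for a fixed $B>1$,

$$G(\{0\})\ge\tfrac12,\qquad\int e^{\mu^2/(2\tau^2)}\,dG(\mu)\le B. \tag{4.28}$$

With $B=2$ and $n$ large, this allows a fraction $n^{-\beta}$ of arbitrary nonzero means of size up to $\tau(2\beta\log n)^{1/2}$. Let $k_G=nP(Y>C)$ be the actual expected number of treated units.

**Theorem 3:** *Let $0<\alpha<1$ and $C=(2\alpha\log n)^{1/2}$. There is a $\tau>0$, depending only on $\alpha$, such that the estimator (2.6) built from $G_0=N(0,\tau^2)$ and $\kappa=B\sqrt{1+\tau^2}$ satisfies*

$$E(\hat S_C-\eta)^2=o(k_G),\qquad E(\hat S_C-S_C)^2\le(1+o(1))\,k_G,$$

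*uniformly under (4.28) and $E(W^2\mid\mu)\le1$.*

**Proof:** Since $\varphi(x-\mu)\le\sqrt v\,e^{\mu^2/(2\tau^2)}f_0(x)$, condition (2.4) holds. We apply Theorem 2 with $\alpha'=\alpha/v$ in place of $\alpha$. As $\tau\to0$ we have $\theta\to\infty$ and $\alpha^*\sim2/\theta$. So, for small $\tau$, $\alpha'>\alpha^*$ and $F=\cosh$.

In this case $J(0)=\ell(1-\alpha^*)$, and $wF'\le\frac b2\sinh\theta=2\ell/\theta$ on $[0,\Lambda]$. Put $s=\alpha^*\cosh^2\xi$ in (3.23), and note that $2\xi\le\log(4s/\alpha^*)$. Then

$$\gamma(r,\alpha')\ge\frac{1-\alpha^*}2+\min_{s\ge\alpha'}\Big\{s-\frac1{2\theta}\log\frac{4s}{\alpha^*}\Big\}.$$

The right side tends to $\frac12+\alpha$ as $\tau\to0$. Fix $\tau$ so small that $\gamma(r,\alpha')>(1+\alpha)/2$.

By (4.28), $k_G\ge\frac n2\int_C^\infty\varphi=n^{1-\alpha-o(1)}$. The first assertion follows. The second follows from it and from $\operatorname{var}(S_C)\le k_G$. □
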